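\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Rivalry and Profit Guarantees with Many Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller serves $n$ buyers with linear, possibly multidimensional, values. Her joint cost is convex, nondecreasing, positive away from zero and homogeneous of a fixed degree $\eta>1$. We determine which technologies let her secure a share of the efficient surplus as profit, whatever the demand. The answer is given by an index of non-rivalry, computed from the surplus that survives when buyers are removed at random. If values are independent across buyers, with known and finitely supported distributions, the index determines the worst-case share up to a factor that depends only on $\eta$. If the seller has no prior and uses dominant strategies, her share is bounded away from zero on a family of technologies if and only if the index is bounded. The two guarantees coincide for one buyer, but not in general. With one good per buyer, their largest ratio is of exact order $(\ln\ln n/\ln\ln\ln n)^{\eta/(\eta-1)}$, and the ratio is bounded if the technology is symmetric.

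\medskip
\noindent \textsc{Jel Classification:} D42, D44, D82, H41.
\end{abstract}

\newpage

\section{Introduction}

\subsection{Motivation}

A seller who knows nothing about demand can still earn a fixed share of the gains from trade. \citet{bhm23} prove this for one buyer of quality and a cost function with constant elasticity $\eta>1$. A price equal to $\eta$ times cost yields the share $\eta^{-\alpha}$, where $\alpha=\eta/(\eta-1)$. A seller who knew the distribution of values would do no better in the worst case.

Their result applies to many buyers as long as each is served at a separate cost. But the users of a network, a database or a research program share its cost, and a buyer who adds little to cost pays little under a mark-up rule. This raises two questions. Which joint technologies admit a profit guarantee that does not vanish as the market grows? And is knowledge of the distribution still worthless in the worst case?

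We answer both questions for buyers with linear values over $d$ goods each, and any joint cost that is convex, nondecreasing, positive away from zero and homogeneous of degree $\eta$. Monotonicity means that buyers can be excluded at no cost. We compare two sellers. The \emph{Bayesian} seller faces independent buyers with finitely many types, knows their distributions, and uses an optimal Bayesian mechanism. The \emph{prior-free} seller uses one dominant-strategy mechanism for all distributions. We write their worst-case shares of the efficient surplus as $\mu_B^{-\alpha}$ and $\mu_*^{-\alpha}$, and call $\mu_B$ and $\mu_*$ the \emph{equivalent mark-ups}. With one buyer both equal $\eta$.

Let each buyer be present independently with probability $s$. Let $g(s)$ be the smallest fraction of the efficient surplus that survives in expectation, across all profiles of values. The \emph{index of non-rivalry} of the technology is
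\begin{equation*}
I=\int_0^1 g(s)^{-1/\alpha}\,ds.
\end{equation*}
With separate costs, $g(s)=s$ and $I=\eta$. When buyers share a facility, a small sample can support only a small facility, and $I$ is large.

Theorem \ref{th:bayes} shows that the index determines the Bayesian guarantee for every technology in our class:
\begin{equation*}
I/4\leq \mu_B\leq I.
\end{equation*}
Theorem \ref{th:free} constructs prior-free mechanisms and shows that
\begin{equation*}
\mu_B\leq\mu_*\leq\min\left\{e^{5\mu_B},\ 150\,\mu_B+12\ln\big(\alpha(1+\ln nd)\big)\right\}.
\end{equation*}
The first upper bound involves neither the number of buyers nor the number of goods. Hence, for fixed $\eta$, a family of technologies admits a uniform prior-free guarantee exactly when it admits a uniform Bayesian guarantee, and exactly when its index is bounded (Corollary \ref{cor:char}).

Theorem \ref{th:gap} shows that neither the exponential nor the iterated logarithm can be removed. For $d=1$ and fixed $\eta$, the largest value of $\mu_*/\mu_B$ is of exact order $\ln\ln n/\ln\ln\ln n$. The equality of the two guarantees therefore fails with many buyers, by a factor that is unbounded but grows very slowly. For $d=1$ and a technology that treats buyers symmetrically, the factor is bounded (Proposition \ref{prop:sym}).

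The mechanisms remain cost-based. If the incremental costs of the buyers cover a fixed fraction of total cost, the Vickrey--Clarke--Groves (VCG) mechanism with a constant mark-up gives a guarantee (Proposition \ref{prop:markup}). In general we mark up a \emph{shadow cost}, based on what it would cost to serve a random sample of the buyers, and average over the sampling rate.

\subsection{Related Literature}

The closest work is \citet{bhm23}, set in the model of \citet{mr78}. \citet{bhm25} develop the approach for procurement and regulation, again with one privately informed agent. \citet{bcwz26} compare two-part tariffs with the Bayes-optimal profit under convex costs. \citet{bgms11} and \citet{hk19} study sequential sales to many buyers when costs are separable across goods. The constant $\eta^{\alpha}$ already appears in the latter paper, as a competitive ratio for welfare.

With a fixed supply, revenue approximates efficient surplus only under restrictions on the distributions, as in \citet{ne03} and \citet{ky13}. Prior-free auction theory accordingly uses weaker benchmarks; see \citet{gh06}, \citet{cgl14} and \citet{dhy15}. \citet{mv07} obtain a logarithmic fraction of the surplus that remains after the highest bidder is dropped. We keep the full surplus as the benchmark and ask how the guarantee depends on the technology.

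Several of our tools come from earlier work. The bound $\mu_B\leq I$ uses the duality of \citet{cdw21}. It also uses the Markov chain representation of virtual values, the density bound and the thinning coupling that \citet{bcwwx26} introduced to bound gains from trade. We reprove what we need. The resulting integral is an analogue of the estimate of Hardy's averaging operator by dilation norms in \citet{bo69}. Averaging over scales so that revenue telescopes is a familiar device; see \citet{bbm08}. \citet{do17} use VCG with a modified cost function for cost sharing. The first step of Lemma \ref{lem:ration} parallels the duality between correlation gaps and contention resolution in \citet{cvz14}.

\section{Model}

There are $n$ buyers. Buyer $i$ has private values $v_i\in\R_+^d$, receives a bundle $q_i\in\R_+^d$ and pays $T_i$. His utility is $v_i\cdot q_i-T_i$. For a profile $q\in\R^{nd}$ and a set $A$ of buyers, $q_A$ denotes the profile in which the components of all buyers outside $A$ are set to zero. The profile $q_{-i}$ sets only those of buyer $i$ to zero.

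A \emph{technology} is a cost function $c:\R_+^{nd}\to\R_+$ that is convex, nondecreasing, positive away from zero, and has constant elasticity $\eta\in(1,\infty)$:
\begin{equation}
c(xq)=x^{\eta}c(q)\quad\text{for all }x\geq0. \label{eq:hom}
\end{equation}
Equivalently, $c(q)=\|q\|^{\eta}/\eta$ for a norm $\|\cdot\|$ that is nondecreasing in the absolute values of the coordinates. Let $W$ be the dual norm and let $\alpha\triangleq\eta/(\eta-1)$. For any $v\in\R^{nd}$, with positive part $v_+$, the efficient surplus is
\begin{equation*}
S(v)\triangleq\max_{q\geq0}\{v\cdot q-c(q)\}=W(v_+)^{\alpha}/\alpha.
\end{equation*}
If $q$ is efficient for $v\geq0$, then
\begin{equation}
v\cdot q=W(v)\|q\|=\alpha S(v)\quad\text{and}\quad c(q)=(\alpha-1)S(v). \label{eq:eff}
\end{equation}
We will also use the fact that, for $a,b>0$,
\begin{equation}
\max_{x\geq0}\{\alpha ax-(\alpha-1)bx^{\eta}\}=a^{\alpha}b^{1-\alpha}. \label{eq:scale}
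\end{equation}
For a random variable $Z\geq0$ we write $\|Z\|_{L^r}\triangleq(\E Z^r)^{1/r}$.

A mechanism specifies an allocation $Q(v)$ and payments $T_i(v)$. The \emph{prior-free guarantee} $\beta_*$ is the supremum of the numbers $\beta$ for which some dominant-strategy incentive compatible and ex post individually rational mechanism satisfies
\begin{equation*}
\sum_iT_i(v)-c(Q(v))\geq\beta S(v)\quad\text{for all }v\in\R^{nd}_+.
\end{equation*}
Such a mechanism earns the share $\beta$ under every distribution of values.

For a distribution $F$, let $S_F\triangleq\E_FS(v)$. Let $\Pi_F$ be the supremum of expected profit over Bayesian incentive compatible and interim individually rational mechanisms. The \emph{Bayesian guarantee} is
\begin{equation*}
\beta_B\triangleq\inf_F\frac{\Pi_F}{S_F},
\end{equation*}
where $F$ ranges over the finitely supported distributions with $S_F>0$ that are independent across buyers. The values of a given buyer may be arbitrarily correlated. Clearly $\beta_*\leq\beta_B\leq1$. The equivalent mark-ups are
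\begin{equation*}
\mu_*\triangleq\beta_*^{-1/\alpha}\quad\text{and}\quad\mu_B\triangleq\beta_B^{-1/\alpha}.
\end{equation*}

Our mechanisms are built from the \emph{VCG mechanism with cost $P$}. It selects a maximizer $q$ in $U(v)\triangleq\max_{q\geq0}\{v\cdot q-P(q)\}$ and charges
\begin{equation}
T_i(v)=v_i\cdot q_i-\big(U(v)-U(v_{-i})\big). \label{eq:vcg}
\end{equation}
It is dominant-strategy incentive compatible and ex post individually rational. Both properties are preserved if all quantities and payments are multiplied by a positive constant, or if several mechanisms are averaged. Since $c$ is convex, the profit of an average is at least the average of the profits.

Our upper bounds on profit use the discrete form of the virtual values of \citet{my81}.

\begin{lemma}[Virtual Values]\label{lem:virtual}\quad\newline
Let a buyer's type be $\xi w$, where $w\in\R^d_+$ is fixed and $\xi$ has support $\xi_0<\dots<\xi_L$. Put $x_\ell\triangleq\Pr(\xi\geq\xi_\ell)$. Every incentive compatible and individually rational rule satisfies $\E T\leq\E[\phi(\xi)\,w\cdot Q]$, where
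\begin{equation*}
\phi(\xi_L)\triangleq\xi_L,\qquad\phi(\xi_\ell)\triangleq\frac{x_\ell\xi_\ell-x_{\ell+1}\xi_{\ell+1}}{x_\ell-x_{\ell+1}}\quad(\ell<L).
\end{equation*}
\end{lemma}

\begin{proof}
Let $u_\ell$ be the utility of type $\xi_\ell w$ and let $z_\ell=w\cdot Q(\xi_\ell w)$. Then $u_0\geq0$ and $u_{\ell+1}\geq u_\ell+(\xi_{\ell+1}-\xi_\ell)z_\ell$. Expected utility is thus at least $\sum_{\ell<L}x_{\ell+1}(\xi_{\ell+1}-\xi_\ell)z_\ell$. Subtracting this from $\E[\xi\,w\cdot Q]$ gives the claim.
\end{proof}

\section{A Constant Mark-Up for Many Buyers}

We begin with the technologies for which the single-buyer rule extends directly. Suppose that incremental costs cover a fraction $\theta\in(0,1]$ of total cost:
\begin{equation}
\sum_i\big(c(q)-c(q_{-i})\big)\geq\theta c(q)\quad\text{for all }q. \label{eq:cover}
\end{equation}
This holds with $\theta=1$ if there is one buyer, if buyers have separate costs, or if cost depends only on the total quantity of a single good. By the concavity of $x^\theta$, it also holds for $d=1$ and
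\begin{equation}
c(q)=\frac1\eta\Big(\sum_iq_i^{\eta/\theta}\Big)^{\theta}. \label{eq:ces}
\end{equation}
Here the cost of serving $m$ buyers at a given quality is proportional to $m^\theta$. Thus $\theta$ is a crowding elasticity in the spirit of \citet{bg73}.

\begin{proposition}[Constant Mark-Up Mechanism]\label{prop:markup}\quad\newline
Under \eqref{eq:cover}, the VCG mechanism with cost $(\eta/\theta)c$ earns at least $(\theta/\eta)^{\alpha}S(v)$ at every $v$. Every technology has $\mu_B\geq\eta$, so this mechanism is optimal when $\theta=1$. For the technology \eqref{eq:ces}, both $\mu_B$ and $\mu_*$ converge to $\eta/\theta$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Let $\mu=\eta/\theta$ and let $q$ be the selected allocation. Since $U(v_{-i})\geq v\cdot q_{-i}-\mu c(q_{-i})$, we have $T_i\geq\mu(c(q)-c(q_{-i}))$. Profit is therefore at least $(\eta-1)c(q)$. The allocation $q$ is $\mu^{1-\alpha}$ times an efficient one, so by \eqref{eq:eff} this equals $\mu^{-\alpha}S(v)$.

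For the upper bounds, fix $r,b>1$ and let $\xi_\ell=b^\ell$ and $x_\ell=b^{-r\ell}$ for $0\leq\ell\leq L$. Below the top type, $\phi(\xi)=\zeta\xi$ with $\zeta=(1-b^{1-r})/(1-b^{-r})$. Hence
\begin{equation*}
\frac{\E\phi(\xi)^r}{\E\xi^r}=\frac{\zeta^rL(1-b^{-r})+1}{L(1-b^{-r})+1},
\end{equation*}
which tends to $(1-1/r)^r$ as $L\to\infty$ and then $b\to1$.

First take $r=\alpha$, give one buyer the type $\xi w$ with $w\neq0$, and give the others zero values. Lemma \ref{lem:virtual} yields $\beta_B\leq\eta^{-\alpha}$. Next, under \eqref{eq:ces} the norm $W$ is the $\ell_r$ norm with $1-1/r=\theta/\eta$. Let all values be independent copies of $\xi$. Lemma \ref{lem:virtual} and the law of large numbers give $\limsup_n\beta_B\leq(\E\phi(\xi)^r/\E\xi^r)^{\alpha/r}$, and this bound tends to $(\theta/\eta)^\alpha$.
\end{proof}

Condition \eqref{eq:cover} fails for every $\theta$ as soon as there is one nonzero allocation at which no single buyer affects cost. To treat all technologies, we remove many buyers at once.

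\section{The Bayesian Guarantee}

\subsection{An Index of Non-Rivalry}

Let $A_t$ be a random set that contains each buyer independently with probability $e^{-t}$. Define
\begin{equation*}
g(e^{-t})\triangleq\inf_{v\geq0,\,v\neq0}\frac{\E S(v_{A_t})}{S(v)},\qquad I\triangleq\int_0^1g(s)^{-1/\alpha}ds.
\end{equation*}
It is convenient to work with $G(t)\triangleq e^tg(e^{-t})^{1/\alpha}$. This is the largest number such that
\begin{equation}
\E S(e^tv_{A_t})\geq G(t)^{\alpha}S(v)\quad\text{for all }v, \label{eq:G}
\end{equation}
and $I=\int_0^\infty dt/G(t)$. Jensen's inequality gives $G\geq1$. Sampling twice gives $G(t+t')\geq G(t)G(t')$. In particular $G$ is nondecreasing, and
\begin{equation}
G(t)\geq2\quad\Longrightarrow\quad I\leq\sum_{j\geq0}2^{-j}t=2t. \label{eq:double}
\end{equation}

The index always lies between $\eta$ and $\eta+\ln n$. A profile with one active buyer shows that $g(s)\leq s$, which gives the lower bound. For the upper bound, let $q$ be efficient for $v$ and note that $\E c(q_{A_t})\leq ne^{-t}c(q)$. Supplying a multiple of $q_{A_t}$ to the sample and using \eqref{eq:eff} and \eqref{eq:scale} gives $G(t)\geq(ne^{-t})^{-1/\eta}$. We combine this with $G\geq1$ and integrate.

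As an example, let $\eta=2$, $d=1$ and $S(v)=v^{\top}Bv/2$ for $v\geq0$. The matrix $B$ is positive semidefinite, with unit diagonal and nonnegative entries that measure how much two buyers gain from being served together. If $\lambda$ is its largest eigenvalue, then $g(s)=s^2+s(1-s)/\lambda$ by the Perron--Frobenius theorem. This is between one and two times $\max\{s^2,s/\lambda\}$, so
\begin{equation*}
(2+\ln\lambda)/\sqrt2\leq I\leq2+\ln\lambda.
\end{equation*}

\subsection{A Characterization}

\begin{theorem}[Bayesian Guarantee]\label{th:bayes}\quad\newline
For every technology, every $n$ and every $d$,
\begin{equation*}
I/4\leq\mu_B\leq I.
\end{equation*}
Moreover, $G(t)\geq(1+t)/\mu_B$ for all $t\geq0$.
\end{theorem}

\begin{proof}
We first show that $\mu_B\leq I$. Fix an independent, finitely supported $F$ with mass functions $f_i$. The seller maximizes a finite concave function over a nonempty polyhedron, and the value is at most $S_F$. Hence Lagrange multipliers exist for which the supremum of the Lagrangian equals $\Pi_F$ \citep[Theorem 28.2]{ro70}.

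Let $\lambda_i(w,w')\geq0$ be the multiplier on the constraint that type $w$ of buyer $i$ does not imitate $w'$. Let $\nu_i(w)\geq0$ be the multiplier on his participation constraint. Payments are unrestricted, so their coefficients vanish:
\begin{equation}
\sum_{w'}\lambda_i(w,w')-\sum_{w'}\lambda_i(w',w)=f_i(w)-\nu_i(w). \label{eq:flow}
\end{equation}
The Lagrangian then reduces to $\E[\phi(v)\cdot Q(v)-c(Q(v))]$, where
\begin{equation*}
\phi_i(w)\triangleq w-\sum_{w'}\frac{\lambda_i(w',w)}{f_i(w)}(w'-w).
\end{equation*}
Maximizing over $Q\geq0$ gives $\Pi_F=\E S(\phi(v))$.

Following \citet{bcwwx26}, let $\mathcal L_i$ generate the Markov chain that jumps from $w$ to $w'$ at rate $\lambda_i(w',w)/f_i(w)$. Run these chains independently from $Y(0)\sim F$. The map $\phi_i$ is $1-\mathcal L_i$ applied to the identity map, so the resolvent formula gives
\begin{equation}
Y(0)=\int_0^\infty e^{-t}\,\E[\phi(Y(t))\mid Y(0)]\,dt. \label{eq:recover}
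\end{equation}
By \eqref{eq:flow}, $f_i\mathcal L_i=f_i-\nu_i$. Thus $e^{-t}f_ie^{t\mathcal L_i}$ has derivative $-e^{-t}\nu_ie^{t\mathcal L_i}\leq0$, and so $e^{-t}f_ie^{t\mathcal L_i}\leq f_i$.

Fix $t>0$, put $\psi_t=\phi(Y(t))_+$, and draw $A_t$ independently of the chains. For $i\in A_t$ let $\tilde v_i=Y_i(t)$. For $i\notin A_t$ draw $\tilde v_i$ independently from the distribution $(f_i-e^{-t}f_ie^{t\mathcal L_i})/(1-e^{-t})$. Then $\tilde v\sim F$ and $(\psi_t)_{A_t}\leq\phi(\tilde v)_+$. Applying \eqref{eq:G} conditionally on $\psi_t$, we get
\begin{equation*}
e^{-t}G(t)\|W(\psi_t)\|_{L^\alpha}\leq\|W((\psi_t)_{A_t})\|_{L^\alpha}\leq\|W(\phi(\tilde v)_+)\|_{L^\alpha}=(\alpha\Pi_F)^{1/\alpha}.
\end{equation*}
Now \eqref{eq:recover}, the monotonicity of $W$, and the inequalities of Minkowski and Jensen give
\begin{equation*}
(\alpha S_F)^{1/\alpha}=\|W(Y(0))\|_{L^\alpha}\leq\int_0^\infty e^{-t}\|W(\psi_t)\|_{L^\alpha}\,dt\leq I\,(\alpha\Pi_F)^{1/\alpha}.
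\end{equation*}

For the converse, fix a nonzero $v\geq0$ and $t>0$. Give buyer $i$ the type $\xi^iv_i$, where the $\xi^i$ are independent, with support $\xi_\ell=e^{t\ell/L}$ and tails $x_\ell=1/\xi_\ell$ for $0\leq\ell\leq L$. In Lemma \ref{lem:virtual}, $\phi$ is zero except at the top type, which has probability $e^{-t}$ and $\phi=e^t$. Hence $\Pi_F\leq\E S(e^tv_{A_t})$. By Jensen's inequality $S_F\geq S((\E\xi^1)v)$, and $\E\xi^1=1+L(1-e^{-t/L})$ tends to $1+t$ as $L\to\infty$. Therefore
\begin{equation}
\E S(e^tv_{A_t})\geq\beta_B\,S((1+t)v). \label{eq:er}
\end{equation}
This says that $G(t)\geq(1+t)/\mu_B$. Taking $t=2\mu_B$ in \eqref{eq:double} gives $I\leq4\mu_B$.
\end{proof}

\section{The Prior-Free Guarantee}

\subsection{A Shadow Cost Mechanism}

Fix $\kappa\geq0$ and consider a fictitious production problem. The seller first reserves a capacity $z\in\R_+^{nd}$ at cost $\kappa c(z)$. A sample $A_t$ then arrives, and she supplies it with $y(A_t)$ within the capacity. Each buyer must receive $q_i$ on average, conditional on being sampled. The \emph{shadow cost} of $q$ is
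\begin{equation*}
P_t^\kappa(q)\triangleq\min_{y,z}\left\{\kappa c(z)+\E c(y(A_t)):\ 0\leq y(A)\leq z_A\ \forall A,\ \ e^t\E y(A_t)=q\right\}.
\end{equation*}
The associated surplus is
\begin{align}
U_t^\kappa(v)&\triangleq\max_{q\geq0}\{v\cdot q-P_t^\kappa(q)\}\notag\\
&=\max_{0\leq y(A)\leq z_A}\left\{\E\big[e^tv\cdot y(A_t)-c(y(A_t))\big]-\kappa c(z)\right\}. \label{eq:U}
\end{align}
When $\kappa=0$ the capacity can be dropped, and $U_t^0(v)=\E S(e^tv_{A_t})$. Since $c$ is convex, continuous and superlinear, these extrema are attained and $P_t^\kappa$ is closed and convex. Note that $U_0^\kappa\leq S$.

The VCG revenue under $P_t^\kappa$ bounds the rate at which $U_t^\kappa$ grows with $t$. If sampling eventually raises the shadow surplus by a constant factor, an average over $t$ must therefore raise revenue.

\begin{lemma}[Shadow Cost Mechanism]\label{lem:shadow}\quad\newline
Let $\kappa\geq0$, $a\in(0,1]$ and $\bar t\geq\eta$. Suppose that $c(aq)\leq P_t^\kappa(q)$ for all $q$ and all $t\leq\bar t$, and that $U_{\bar t}^\kappa(v)\geq2^{\alpha+1}S(v)$ for all $v\geq0$. Then
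\begin{equation*}
\mu_*\leq\frac{\bar t}{a\ln2}.
\end{equation*}
\end{lemma}

\begin{proof}
We suppress $\kappa$. For later use, we rely on \eqref{eq:hom} only through the inequality $c(xq)\leq x^\eta c(q)$ for $x\in[0,1]$. The shadow cost inherits this inequality. So if $q$ attains $U_t(w)$, then
\begin{equation*}
U_t(w')\geq x\,w'\cdot q-x^\eta P_t(q)\quad\text{for all }w'\text{ and all }x\in[0,1].
\end{equation*}
Taking $w'=w$ and $x\uparrow1$ shows that $w\cdot q\geq\eta P_t(q)$. For $\delta>0$ we may also take $w'=e^{-\delta}w$ and $x=e^{-(\alpha-1)\delta}$. These two choices give
\begin{equation}
P_t(q)\leq(\alpha-1)U_t(w)\quad\text{and}\quad U_t(w)\leq e^{\alpha\delta}U_t(e^{-\delta}w). \label{eq:elas}
\end{equation}

\emph{Step 1: the growth of $U_t$.} Let $\delta=\bar t/K$ for a large integer $K$. Fix $v\geq0$, put $w=e^\delta v$, and let $q$ attain $U_t(w)$. Write $A_{t+\delta}=A_t\cap B$, where $B$ is an independent copy of $A_\delta$. If $(y,z)$ attains $U_{t+\delta}(v)$, then for each realization of $B$ the pair $(y(\cdot\cap B),z)$ is feasible in \eqref{eq:U} for $U_t(w_B)$. Taking expectations over $B$ gives
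\begin{equation*}
U_{t+\delta}(v)\leq\E U_t(w_B).
\end{equation*}
The set $B$ omits exactly buyer $i$ with probability $\delta+O(\delta^2)$, and omits two or more buyers with probability $O(\delta^2)$. Since $0\leq U_t(w_B)\leq U_t(w)$, there is a constant $C\geq0$, depending only on $n$, such that
\begin{equation*}
\E U_t(w_B)\leq U_t(w)-\delta\sum_i\big(U_t(w)-U_t(w_{-i})\big)+C\delta^2U_t(w).
\end{equation*}
Also $U_t(v)\geq v\cdot q-P_t(q)\geq U_t(w)-\delta\,w\cdot q$. With $R\triangleq w\cdot q-\sum_i(U_t(w)-U_t(w_{-i}))$, we obtain
\begin{equation}
U_{t+\delta}(v)-U_t(v)\leq\delta R+C\delta^2U_t(w). \label{eq:growth}
\end{equation}

\emph{Step 2: one sampling rate.} Set
\begin{equation*}
\lambda\triangleq\frac{\alpha\ln2}{\bar t},\qquad\gamma\triangleq\Big(\frac{a\lambda}{\alpha-1}\Big)^{\alpha-1}=\Big(\frac{a\eta\ln2}{\bar t}\Big)^{\alpha-1}\leq1.
\end{equation*}
Let $M_t$ be the VCG mechanism with cost $e^{-\delta}P_t$, with all quantities and payments multiplied by $a\gamma$. At the profile $v$ it supplies $a\gamma q$, for a $q$ as in Step 1, and by \eqref{eq:vcg} it collects $a\gamma e^{-\delta}R$. By the first hypothesis and \eqref{eq:elas}, its true cost is
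\begin{equation*}
c(a\gamma q)\leq\gamma^\eta P_t(q)\leq\gamma^\eta(\alpha-1)U_t(w)=a\gamma\lambda U_t(w).
\end{equation*}
Combining this with \eqref{eq:elas} and \eqref{eq:growth}, its profit $\pi_t(v)$ satisfies
\begin{equation*}
\delta\,\pi_t(v)\geq a\gamma e^{-\delta}\big(U_{t+\delta}(v)-\rho U_t(v)\big),\qquad\rho\triangleq1+(\lambda\delta e^{\delta}+C\delta^2)e^{\alpha\delta}.
\end{equation*}

\emph{Step 3: averaging.} Let $\omega_j=\delta\rho^{-j-1}$ for $0\leq j<K$. The last inequality telescopes:
\begin{equation*}
\sum_j\omega_j\pi_{j\delta}(v)\geq a\gamma e^{-\delta}\big(\rho^{-K}U_{\bar t}(v)-U_0(v)\big)\geq a\gamma e^{-\delta}\big(\rho^{-K}2^{\alpha+1}-1\big)S(v).
\end{equation*}
The weights do not depend on $v$, and $\sum_j\omega_j\leq\delta/(\rho-1)\leq1/\lambda$. As $K\to\infty$, $\rho^{-K}$ tends to $e^{-\lambda\bar t}=2^{-\alpha}$. The averages of the $M_{j\delta}$ with weights proportional to $\omega_j$ therefore show that
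\begin{equation*}
\beta_*\geq a\gamma\lambda=\alpha\eta^{\alpha-1}\Big(\frac{a\ln2}{\bar t}\Big)^{\alpha}\geq\Big(\frac{a\ln2}{\bar t}\Big)^{\alpha},
\end{equation*}
which is the claim.
\end{proof}

\subsection{Rationing within a Capacity}

Without a capacity, the first hypothesis of Lemma \ref{lem:shadow} holds with $a=e^{-\bar t}$. With a capacity that has a fixed price $\kappa>0$, it holds with a constant $a$. The second hypothesis is then harder to meet, because the gain from sampling may come from giving some buyers very large bundles on rare occasions. The next lemma shows that a further reduction of the sampling rate, by a factor logarithmic in $nd$, evens out these bundles.

\begin{lemma}[Rationing]\label{lem:ration}\quad\newline
Let $\tau\geq1$ satisfy $G(\tau)\geq8$, and let $\kappa=8^{-\eta}$. There is a $\bar t$ with
\begin{equation*}
\tau\leq\bar t\leq\tau+\ln\big(9\alpha(\tau+\ln nd)\big)
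\end{equation*}
such that $U^\kappa_{\bar t}(v)\geq2^{\alpha+1}S(v)$ for all $v\geq0$.
\end{lemma}

\begin{proof}
Put $D=nd$, $\Lambda=\alpha(\tau+\ln D)$ and $m=\lceil8\Lambda\rceil\leq9\Lambda$. Define $\bar t$ by $(1-e^{-\bar t})^m=1-e^{-\tau}$, so that $\tau\leq\bar t\leq\tau+\ln m$. If $B_1,\dots,B_m$ are independent copies of $A_{\bar t}$, their union is a copy of $A_\tau$. Fix $v\neq0$ and let $q$ be efficient for $v$.

\emph{Step 1: a cheap plan without a capacity.} Extend $P_\tau^0$ by $+\infty$ outside $\R^{D}_+$. Its convex conjugate is $U_\tau^0$, which is at least $8^\alpha S$ by \eqref{eq:G}. Conjugating again gives $P_\tau^0(q)\leq8^\alpha c(8^{-\alpha}q)=\kappa c(q)$. So there is a plan $y\geq0$, with $y(A)$ supported on $A$, such that
\begin{equation}
e^\tau\E y(A_\tau)=q\quad\text{and}\quad\E\|y(A_\tau)\|^\eta\leq8^{-\eta}\|q\|^\eta. \label{eq:plan}
\end{equation}

\emph{Step 2: smoothing and truncating.} Define
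\begin{equation*}
\bar y(B)\triangleq\E y(B\cup B_2\cup\dots\cup B_m),\qquad y'(B)\triangleq\min\{\bar y(B),q_B\},
\end{equation*}
where the minimum is coordinatewise. The plan $y'$ respects the capacity $q$. By monotonicity and Jensen's inequality, $\E c(y'(B_1))\leq\E c(y(A_\tau))\leq\kappa c(q)$.

\emph{Step 3: truncation loses little.} Let $e_\ell$ be the $\ell$-th unit vector of $\R^D$. Call the coordinate $\ell$ \emph{large} if $\|q_\ell e_\ell\|\geq\|q\|/(4D)$. Fix a large coordinate and let $i$ be the buyer to whom it belongs. The random variable
\begin{equation*}
f\triangleq y_\ell(\{i\}\cup B_1\cup\dots\cup B_m)/q_\ell
\end{equation*}
is a symmetric function of the independent sets $B_j\setminus\{i\}$. By \eqref{eq:plan} it has mean one. Since $y_\ell(A)/q_\ell\leq4D\|y(A)\|/\|q\|$, we also have $\E f^\eta\leq e^\tau D^\eta$. Jensen's inequality, under the measure with density $f$, gives
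\begin{equation*}
\E[f\ln f]\leq\frac{\ln\E f^\eta}{\eta-1}\leq\Lambda.
\end{equation*}
Let $f_1=\E[f\mid B_1\setminus\{i\}]$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. By symmetry, $\E[f_1\ln f_1]\leq\Lambda/m\leq1/8$. Pinsker's inequality then gives $\E(1-f_1)_+\leq1/4$.

On the event $i\in B_1$ we have $\bar y_\ell(B_1)=q_\ell f_1$, and this event is independent of $f_1$. Hence
\begin{equation*}
e^{\bar t}\E y'_\ell(B_1)=q_\ell\,\E\min\{f_1,1\}\geq\tfrac34q_\ell.
\end{equation*}

\emph{Step 4: the surplus.} The coordinates that are not large have total norm at most $\|q\|/4$. By \eqref{eq:eff} they carry at most a quarter of $v\cdot q$. Thus
\begin{equation*}
e^{\bar t}\,v\cdot\E y'(B_1)\geq\tfrac9{16}\,v\cdot q\geq\tfrac12\alpha S(v).
\end{equation*}
Insert the pair $(xy',xq)$ into \eqref{eq:U} and optimize over $x\geq0$ by \eqref{eq:scale}. We obtain
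\begin{equation*}
U_{\bar t}^\kappa(v)\geq2^{-\alpha}(2\kappa)^{1-\alpha}S(v)=2^{\alpha+1}S(v),
\end{equation*}
where we used $\eta(\alpha-1)=\alpha$.
\end{proof}

We can now bound the prior-free guarantee in terms of the Bayesian one.

\begin{theorem}[Prior-Free Guarantee]\label{th:free}\quad\newline
For every technology, every $n$ and every $d$,
\begin{equation*}
\mu_B\leq\mu_*\leq\min\left\{e^{5\mu_B},\ 150\,\mu_B+12\ln\big(\alpha(1+\ln nd)\big)\right\}.
\end{equation*}
\end{theorem}

\begin{proof}
The first inequality restates $\beta_*\leq\beta_B$. Recall that $\mu_B\geq\eta$ and $G(t)\geq(1+t)/\mu_B$.

For the exponential bound, take $\kappa=0$, $\bar t=4\mu_B-1$ and $a=e^{-\bar t}$. If $t\leq\bar t$ and $y$ attains $P_t^0(q)$, then $aq\leq\E y(A_t)$. Jensen's inequality gives $c(aq)\leq P_t^0(q)$. Also $U_{\bar t}^0\geq4^\alpha S\geq2^{\alpha+1}S$. By Lemma \ref{lem:shadow},
\begin{equation*}
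\mu_*\leq\frac{4\mu_Be^{4\mu_B-1}}{\ln2}\leq e^{5\mu_B}.
\end{equation*}

For the second bound, take $\kappa=8^{-\eta}$ and $a=1/8$. Every pair that is feasible for $P_t^\kappa(q)$ has $q\leq z$, so $c(aq)=\kappa c(q)\leq P_t^\kappa(q)$. Let $\bar t$ be given by Lemma \ref{lem:ration} with $\tau=8\mu_B$. Since $\ln(9\tau)\leq0.55\,\tau$ for $\tau\geq8$,
\begin{equation*}
\bar t\leq\tau+\ln(9\tau)+\ln\big(\alpha(1+\ln nd)\big)\leq12.4\,\mu_B+\ln\big(\alpha(1+\ln nd)\big).
\end{equation*}
Lemma \ref{lem:shadow} gives $\mu_*\leq8\bar t/\ln2\leq12\,\bar t$.
\end{proof}

Theorems \ref{th:bayes} and \ref{th:free}, together with \eqref{eq:double}, answer our first question.

\begin{corollary}[Technologies with a Profit Guarantee]\label{cor:char}\quad\newline
Consider a family of technologies with a common elasticity $\eta$ and arbitrary numbers of buyers and goods. The following are equivalent:
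\begin{enumerate}
\item[(i)] $\beta_*$ is bounded away from zero on the family;
\item[(ii)] $\beta_B$ is bounded away from zero on the family;
\item[(iii)] $I$ is bounded on the family;
\item[(iv)] there is an $s\in(0,1)$ such that $g(s)\geq(2s)^\alpha$ for every member of the family.
\end{enumerate}
\end{corollary}

If many similar buyers consume a purely non-rival good, a fraction $s$ of them generates about the fraction $s^\alpha$ of the surplus. Condition (iv) asks that, at one sampling rate, every profile of values stay clear of this benchmark.

\subsection{Non-Constant Cost Elasticity}

The equivalence of (i) and (ii) needs only a lower bound on the elasticity. In this subsection alone, we replace \eqref{eq:hom} by
\begin{equation}
c(xq)\leq x^\eta c(q)\quad\text{for all }x\in[0,1], \label{eq:sub}
\end{equation}
for some $\eta>1$, and keep the other assumptions on $c$.

\begin{proposition}[Variable Elasticity]\quad\newline
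Under \eqref{eq:sub}, if $\beta_B>0$ then
\begin{equation*}
\beta_*\geq\big(e^{-\bar t}\ln2/\bar t\big)^\alpha,\qquad\text{where }\bar t=\eta+2^{\alpha+1}/\beta_B.
\end{equation*}
\end{proposition}

\begin{proof}
The derivation of \eqref{eq:er} did not use homogeneity. Since $S$ is convex and $S(0)=0$, it gives $U_{\bar t}^0\geq\beta_B(1+\bar t)S\geq2^{\alpha+1}S$. As in the proof of Theorem \ref{th:free}, $c(e^{-\bar t}q)\leq P_t^0(q)$ for $t\leq\bar t$. The claim follows from Lemma \ref{lem:shadow}, whose proof used only \eqref{eq:sub}.
\end{proof}

\section{The Value of Knowing the Distribution}

We return to constant elasticity and set $d=1$. With independent values, the Bayes-optimal mechanism can then be implemented in dominant strategies \citep{my81}. Any gap between $\mu_B$ and $\mu_*$ thus measures what a dominant-strategy seller loses by not knowing the distribution.

\subsection{The Largest Gap}

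\begin{theorem}[Largest Gap between the Guarantees]\label{th:gap}\quad\newline
Fix $\eta>1$ and let $d=1$. There are technologies with $n$ buyers such that, as $n\to\infty$,
\begin{equation*}
\mu_B\leq(2\eta+o(1))\ln\ln\ln n\quad\text{and}\quad\mu_*\geq\Big(\frac1{40}-o(1)\Big)\ln\ln n.
\end{equation*}
Over all technologies with $n$ buyers, and with constants that depend only on $\eta$,
\begin{equation*}
\sup_c\frac{\beta_B}{\beta_*}=\Theta\left(\Big(\frac{\ln\ln n}{\ln\ln\ln n}\Big)^{\frac{\eta}{\eta-1}}\right).
\end{equation*}
\end{theorem}

\begin{proof}
Let $h$ be a large integer and put
\begin{equation*}
H=\sum_{\ell=1}^h\frac1\ell,\qquad k=h^2,\qquad r=2\eta k,\qquad J=\lceil h^r\rceil.
\end{equation*}
There are $Jk$ buyers, divided into $J$ cells of size $k$. For $v\geq0$, let $\bar v_j$ be the average value in cell $j$ and let $\bar v$ be the average over all buyers. Define
\begin{equation*}
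Z(v)\triangleq J^{-1/r}\max\Big\{\Big(\sum_j\bar v_j^{\,r}\Big)^{1/r},\ \max_iv_i\Big\},\qquad W(v)\triangleq\max\{\bar v,\ Z(v)/H\}.
\end{equation*}
Applied to absolute values, $W$ is a monotone norm, and its dual norm defines a technology. Since $\bar v\leq Z(v)$, we have $Z/H\leq W\leq Z$.

\emph{Step 1: the index is small.} Let $s=e^{-t}$ and $\sigma=s^{1/(2\eta)}$, so that $\sigma^r=s^k$. We claim that
\begin{equation}
\|Z(v_{A_t})\|_{L^\alpha}\geq\frac{s}{16\sigma}Z(v). \label{eq:Z}
\end{equation}
Normalize $v$ so that $J^{1/r}Z(v)=1$. If some $v_i\geq\sigma$, this buyer is sampled with probability $s$. Then $J^{1/r}\|Z(v_{A_t})\|_{L^\alpha}\geq\sigma s^{1/\alpha}=s/\sigma$.

Otherwise $\sum_j\bar v_j^{\,r}=1$ and every term is at most $s^k$. Let $Y$ be the sum of $\bar v_j^{\,r}$ over the cells that are entirely contained in $A_t$. It has mean $s^k$ and variance at most $s^{2k}$. By the Paley--Zygmund inequality, $Y\geq s^k/2$ with probability at least $1/8$, and then $J^{1/r}Z(v_{A_t})\geq\sigma/2$. As $\sigma\geq s/\sigma$, this proves \eqref{eq:Z}.

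It follows that $G(t)\geq\max\{1,e^{t/(2\eta)}/(16H)\}$. By Theorem \ref{th:bayes},
\begin{equation}
\mu_B\leq I\leq2\eta\big(1+\ln(16H)\big). \label{eq:small}
\end{equation}

\emph{Step 2: a correlated distribution.} First let the values in a cell be independent, with $\Pr(v_i\geq\ell)=1/\ell$ on $\{1,\dots,h\}$. Each has mean $H$ and second moment at most $2h$. By Chebyshev's inequality,
\begin{equation}
\Pr\big(|\bar v_j-H|>H/2\big)\leq\frac8{hH^2}\leq\frac12. \label{eq:cheb}
\end{equation}
Let $F$ be the distribution under which the cells are independent, and each has this law conditioned on $\bar v_j\leq2H$. By \eqref{eq:cheb}, $\E_F\bar v_j\geq H/4$. Hence $\alpha S_F\geq(H/4)^\alpha$.

For buyer $i$ in cell $j$, let $\phi_i=v_i$ if $v_i=h$ or $\bar v_j>3H/2$, and let $\phi_i=0$ otherwise. We claim that every dominant-strategy, ex post individually rational mechanism has $\E_FT_i\leq\E_F[\phi_iQ_i]$. Condition on the values of the other buyers. If $v_i=h$ is compatible with $\bar v_j\leq2H$, the conditional law of $v_i$ is the original one, and the claim follows from Lemma \ref{lem:virtual}. If not, then $\bar v_j>2H-h/k>3H/2$ for every value of $v_i$. In that case $\phi_i=v_i$, and the claim follows from individual rationality. Expected profit is therefore at most $\E_FS(\phi)$.

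On the support of $F$ we have $Z(\phi)\leq Z(v)\leq\max\{2H,hJ^{-1/r}\}=2H$. Hence $W(\phi)\leq\max\{\bar\phi,2\}$. The cell averages $\bar\phi_j$ are independent and lie in $[0,2H]$. The conditioning event has probability at least $1/2$, so for large $h$,
\begin{equation*}
\E_F\bar\phi_j\leq2\Big(1+2H\cdot\frac8{hH^2}\Big)\leq3.
\end{equation*}
Hoeffding's inequality gives $\Pr_F(\bar\phi>4)\leq e^{-J/(2H^2)}$. Thus, for large $h$,
\begin{equation*}
\alpha\,\E_FS(\phi)\leq4^\alpha+(2H)^\alpha e^{-J/(2H^2)}\leq5^\alpha.
\end{equation*}
A prior-free guarantee must hold in expectation under $F$, so
\begin{equation}
\mu_*\geq H/20. \label{eq:large}
\end{equation}

\emph{Step 3: the order of the gap.} We have $\ln\ln(Jk)=(2+o(1))H$. Given $n$, choose the largest $h$ with $Jk\leq n$, so that $\ln\ln n=(2+o(1))H$ as well. Serve each remaining buyer at the separate cost $q_i^\eta/\eta$. This leaves $g$ unchanged, because $g(s)\leq s$. It does not lower $\mu_*$, because the additional buyers may have zero values. Now \eqref{eq:small} and \eqref{eq:large} give the first statement and the lower bound on the supremum.

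For the upper bound, apply Theorem \ref{th:free} to an arbitrary technology. If $\mu_B\leq\frac1{10}\ln\ln\ln n$, the exponential bound gives $\mu_*/\mu_B\leq\sqrt{\ln\ln n}$. Otherwise the second bound gives $\mu_*/\mu_B=O(\ln\ln n/\ln\ln\ln n)$.
\end{proof}

In this technology, independent values are certain to produce a few cells with unusually high demand, and the Bayesian seller can profit from them. The correlated distribution removes these cells while revealing almost nothing about a typical buyer's value.

\subsection{Symmetric Technologies}

The example treats buyers differently according to their cells. Some such structure is necessary for an unbounded gap.

\begin{proposition}[Symmetric Technologies]\label{prop:sym}\quad\newline
Let $d=1$ and let $c$ be invariant under permutations of the buyers. Then $\mu_*\leq C_\eta\,\mu_B$ for a constant $C_\eta$ that depends only on $\eta$. In particular, $\beta_*$ and $\beta_B$ are both of order $I^{-\alpha}$.
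\end{proposition}

\begin{proof}
For a nonincreasing $w\in\R^n_+$, let $w^{(m)}\in\R^n_+$ have coordinates $w_{\lceil i/m\rceil}$. Let $A$ be a sample at rate $1/m$, and put $\Gamma=\lceil\max_j|A\cap\{1,\dots,jm\}|/j\rceil$. The $\ell$-th sampled coordinate of $w^{(m)}$ is at most $w_{\lceil\ell/\Gamma\rceil}$. So every symmetric monotone norm $N$ satisfies $N((w^{(m)})_A)\leq\Gamma N(w)$.

The maximum in $\Gamma$ is bounded by the largest running average of independent binomial variables with mean one. These averages form a reverse martingale. Doob's maximal inequality gives a constant $K\geq1$, depending only on $\eta$, such that
\begin{equation}
\big\|N((w^{(m)})_A)\big\|_{L^p}\leq K\,N(w)\quad\text{for }p\in\{\alpha,\eta\}. \label{eq:doob}
\end{equation}

Let $m_0=\lceil\exp(16K^2\mu_B)\rceil$, so that $G(\ln m_0)\geq16K^2$ by Theorem \ref{th:bayes}. Take any $q\geq0$, ordered to be nonincreasing. Put $w_j=q_{jm_0}$ for $j\leq n/m_0$ and $w_j=0$ otherwise. Choose a nonincreasing $u\geq0$, vanishing where $w$ does, with $W(u)\leq1$ and $u\cdot w=\|w\|$. By \eqref{eq:G} and \eqref{eq:doob}, $G(\ln m_0)W(u^{(m_0)})\leq m_0K$. Hence
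\begin{equation*}
\|w\|\leq\frac{u^{(m_0)}\cdot q}{m_0}\leq\frac{W(u^{(m_0)})\|q\|}{m_0}\leq\frac{\|q\|}{16K}.
\end{equation*}

Now let $m=\lceil16^\eta\rceil m_0$ and $\bar t=\ln m$. The sample $A_{\bar t}$ meets the first $m_0$ buyers with probability at most $16^{-\eta}$. The remaining coordinates of $q$, shifted to the front, are dominated by $w^{(m)}$. By \eqref{eq:doob},
\begin{equation*}
\big(\E\|q_{A_{\bar t}}\|^\eta\big)^{1/\eta}\leq\|q\|/16+K\|w\|\leq\|q\|/8.
\end{equation*}

Finally, let $q$ be efficient for $v$ and let $\kappa=8^{-\eta}$. Inserting $y(A)=xq_A$ and $z=xq$ into \eqref{eq:U} and using \eqref{eq:scale} gives $U^\kappa_{\bar t}(v)\geq(2\kappa)^{1-\alpha}S(v)\geq2^{\alpha+1}S(v)$. Lemma \ref{lem:shadow} with $a=1/8$ yields $\mu_*\leq12\ln m\leq C_\eta\mu_B$.
\end{proof}

\section{Conclusion}

For convex and monotone technologies with a common constant elasticity, the single-buyer profit guarantee extends to arbitrarily large markets exactly when non-rivalry is bounded. This is so whether the seller knows the independent distributions of values or knows nothing at all. With one good per buyer, knowing the distributions lowers the equivalent mark-up by a factor of order at most $\ln\ln n/\ln\ln\ln n$, and this order is attained.

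We have not optimized the numerical constants, and we do not claim that the shadow costs can be computed efficiently. For asymmetric technologies, the index locates the prior-free guarantee only within the range of Theorem \ref{th:free}. It remains open whether a finer statistic of the technology determines it up to a constant, and whether the dependence on the number of goods in that theorem is necessary.

\end{document}
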